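# Heavy-tailed Markov Decision Processes with Timeouts: Free in Either World, but Not in Both

Claude

*Autonomous unpublished manuscript*

## Abstract

We study tabular Markov decision processes (MDPs) whose losses are heavy-tailed waiting times. Under a bounded $\varepsilon$-th moment, $\varepsilon\in(1,2]$, the optimal regret over $T$ episodes is of order $T^{1/\varepsilon}$ for adversarial losses and $\Delta^{-1/(\varepsilon-1)}\log T$ for stochastic losses with gaps $\Delta$. Recent *best-of-both-worlds* (BOBW) algorithms attain both rates. These rates presume that the learner sits through every wait. We allow it to time out and retry, charge it for doing so, and keep the benchmark unchanged.

Heavy tails then cost nothing in either regime alone. With only bounded means, the adversarial regret is $\widetilde{\mathcal O}(\sqrt T)$, even for unknown transitions, and the asymptotic regret of stochastic bandits is $\mathcal O(\Delta^{-1}\log T)$. However, no algorithm achieves both. Any adversarial guarantee of order $T^{1-c}$ forces stochastic regret of order $\Delta^{-\varepsilon/(2(\varepsilon-1))}\log T$, the geometric mean of the light-tailed and heavy-tailed rates. For known transitions, one algorithm attains this rate for every $\varepsilon$ together with $\widetilde{\mathcal O}(\sqrt T)$ adversarial regret. We also determine the minimax regret under every budget of timeouts, up to one logarithmic factor. For $\varepsilon<2$, about $\sqrt T$ timeouts are necessary and sufficient to reach the light-tailed rate.

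## 1 Introduction

Many heavy-tailed losses in sequential decision making are waiting times, such as network delays (Liebeherr et al., 2012) and running times of randomized solvers (Gomes et al., 2000). The theory begun by Bubeck et al. (2013) describes such a loss by a moment bound $\mathbb E[|Y|^\varepsilon]\le\sigma$. It concludes that tails are expensive: the minimax regret is of order $T^{1/\varepsilon}$, which is linear when only the mean is bounded.

The learner may also be unsure how the losses are generated. Their distributions are fixed in the *stochastic regime* and change arbitrarily in the *adversarial regime*. A BOBW algorithm is nearly optimal in each regime without being told which one it faces. Such algorithms exist for MDPs with bounded losses (Jin et al., 2021; Dann et al., 2023) and for heavy-tailed bandits (Huang et al., 2022; Zhao et al., 2025).

Chen et al. (2026) give the first BOBW algorithms for heavy-tailed MDPs. Our starting point is Anonymous (2027), who sharpen their bounds by policy optimization. That work clips large observations inside the estimator and pays a bonus for the resulting bias. It describes tail robustness and BOBW adaptation as competing demands, although its rates in $T$ and $\Delta$ show that they can be met together.

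In all these protocols, a loss is paid in full before the learner can react. A system that faces heavy-tailed waits usually does something else: it stops waiting and tries again (Luby et al., 1993). This clips the loss itself, rather than its estimate. We ask what heavy tails cost a learner who can do this, and whether adaptation to the regime is still free.

**Table 1:** Dependence of the optimal regret on $T$ and a common gap $\Delta$, for bandits. The first and last rate columns also hold for MDPs with known transitions. The adversarial column omits logarithms.

| Losses | Adversarial | Stochastic alone | Stochastic, for BOBW algorithms |
|---|---|---|---|
| Bounded (Dann et al., 2023) | $\sqrt T$ | $\Delta^{-1}\log T$ | $\Delta^{-1}\log T$ |
| Heavy-tailed (Anonymous, 2027) | $T^{1/\varepsilon}$ | $\Delta^{-\frac1{\varepsilon-1}}\log T$ | $\Delta^{-\frac1{\varepsilon-1}}\log T$ |
| Heavy-tailed with timeouts (**this work**) | $\sqrt T$ | $\Delta^{-1}\log T$ | $\Delta^{-\frac{\varepsilon}{2(\varepsilon-1)}}\log T$ |

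**Challenges of BOBW Learning with Timeouts.** A timeout has a price, and it hides the size of the loss. Our results rest on four ideas.

(i) *Saved time pays for stability.* A deadline drawn uniformly from $[0,\tau]$ shortens a wait $y\le\tau$ by $y^2/(2\tau)$ on average, and fires with probability $y/\tau$. The saving is quadratic and the cost is linear. We use the saving to cancel the second-order term of follow-the-regularized-leader (FTRL), so that only first moments remain.

(ii) *Deadlines that fade on the optimal path.* Logarithmic regret leaves little room for interrupting optimal actions. We set each deadline by the influence of that loss on the learner's advantage estimates. The total influence vanishes at every deterministic policy.

(iii) *Self-bounding with distorted gaps.* Timeouts make suboptimal actions cheaper, so small regret no longer implies that they are played rarely. We show that either the regret is nonpositive or the saved time is small enough to absorb.

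(iv) *Tails must be rechecked.* A stochastic learner can reject an action once it has seen the action's tail. An adversary can later shorten that tail without changing what a short deadline reveals. A BOBW learner must therefore pay to inspect the tail again at every time scale.

**Main Results and Broader Implications.** Anonymous (2027) bound the regret by a sum of terms $n_T(s,a)^{1/\varepsilon}$, where $n_T(s,a)$ counts visits to a pair avoided by the comparator. Theorem 4.1 replaces the exponent by $1/2$ under a first-moment condition alone, and Theorem 4.3 derives the BOBW guarantees. Theorems 4.4 and 4.5 show that the gap exponent is optimal and that it is a true price of adaptation. Theorem 4.6 gives the trade-off between regret and timeouts. Theorem 4.7 shows that the $\sqrt T$ rate persists when the comparator may also time out.

These results concern nonnegative losses and a learner with one additional ability. They do not lower the optimal rates of the original protocol. Nonnegativity alone does not help: see Theorem 4.6 with no timeouts, and the bound of Lai & Robbins (1985) for scaled Bernoulli losses.

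## 2 Preliminaries

We use the layered MDP of Anonymous (2027). It has $H$ decision layers, a single initial state, $S\ge H$ nonterminal states, $A\ge2$ actions and a fixed transition kernel $P$. Letters $i,j$ denote state-action pairs. The probability that a policy $\pi$ visits $i$ is $\mu^\pi(i)$.

**Learning Protocol.** There are $T\ge2$ episodes. Let $\mathbb E_t$ denote expectation given the history before episode $t$. Using this history, the learner picks a policy $\pi_t$ and the environment picks the law of a loss table $Y_t$. Entries of $Y_t$ may be dependent. Given the history, the table is independent of the transitions and of the learner's fresh randomness.

At each visited pair $i$, the learner sets a *deadline* $\theta\in[0,\infty]$. It pays the wait $W_t(i)=\min\{Y_t(i),\theta\}$ and observes both $W_t(i)$ and whether $Y_t(i)>\theta$. The latter event is a *timeout*, after which the learner pays a nonnegative *recovery cost* to complete the step. In either case, the next state is drawn from $P(\cdot\mid i)$.

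**Definition 2.1 (Waiting-time Losses).** *The losses satisfy $Y_t(i)\ge0$ and $\ell_t(i):=\mathbb E_t[Y_t(i)]\le1$. Each recovery cost has mean at most one, given everything up to and including the timeout.*

One example of recovery is a single retry, in which an independent copy of the wait is run to completion. Another is a backup at a *fixed price* of one, which we use in the lower bounds. Nonnegative losses with $\varepsilon$-th moment at most $\sigma$ have mean at most one after division by $\sigma^{1/\varepsilon}$.

Let $\mathrm{Cost}_t$ be the sum of all waits and recovery costs in episode $t$. The regret against a deterministic policy $\pi$ is
$$
\mathrm{Reg}_T(\pi):=\mathbb E\sum_{t=1}^T\big(\mathrm{Cost}_t-\langle\mu^\pi,\ell_t\rangle\big).\tag{1}
$$
With infinite deadlines, this is the usual regret. We write $N_T$ for the expected number of timeouts, $\mu_t:=\mu^{\pi_t}$, and $n_T(i):=\mathbb E\sum_t\mu_t(i)$.

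**Definition 2.2 (Self-bounding Constraint; Zimmert & Seldin, 2021; Jin et al., 2021).** *Let $\pi^\star$ be deterministic, let $\Delta(s,a)>0$ for $a\ne\pi^\star(s)$, and let $\mathcal C\ge0$. The constraint holds if*
$$
\mathbb E\sum_{t=1}^T\langle\mu_t-\mu^{\pi^\star},\ell_t\rangle\ge\sum_s\sum_{a\ne\pi^\star(s)}\Delta(s,a)\,n_T(s,a)-\mathcal C.\tag{2}
$$

The gaps refer to the losses without deadlines. For i.i.d. tables with unique optimal actions, (2) holds with $\mathcal C=0$ and the usual action gaps. The smallest gap is $\Delta_{\min}$.

**Additional Notation.** We set $\Lambda:=\log(SAT)$. The symbol $\lesssim$ hides universal constants only. The expression $\mathbb 1^U\{z\}$ equals $z$ for unknown transitions and zero for known transitions.

## 3 Algorithm

The algorithm runs log-barrier FTRL over occupancy measures and derives its deadlines from its learning rates. It uses no information about the tails.

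**Transition Model.** If $P$ is known, there is one epoch, and we set $\underline P=P$, $\zeta_t=0$ and $\Gamma=\Lambda$.

Otherwise, let $\nu(i)$ be the number of visits to $i$ before the current epoch, and let $\widehat P$ be the corresponding empirical kernel. The epoch ends after an episode in which the total count of some $i$ reaches $\max\{1,2\nu(i)\}$. Set $\Gamma=\Lambda(1+SA\log_2(2T))$ and
$$
\underline P(s'\mid i):=\Big(\sqrt{\widehat P(s'\mid i)}-\sqrt{2\Lambda/\nu(i)}\Big)_+^2,\qquad
\zeta_t:=8HS\Lambda\sum_i\frac{x_t(i)}{\max\{1,\nu(i)\}}.\tag{3}
$$
Here $\underline P(\cdot\mid i)=0$ if $\nu(i)=0$, and $x_t$ is the iterate defined below. Missing transition mass ends the episode in the model, as in Jin et al. (2023).

Let $\mathcal J$ be the set of pairs reachable under $\underline P$, and let $\Omega$ be the occupancy polytope of $\underline P$. The iterate $x_t\in\Omega$ defines $\pi_t(a\mid s)=x_t(s,a)/x_t(s)$, where $x_t(s)=\sum_ax_t(s,a)$. At states unreachable in the model, $\pi_t$ is uniform. Our upper occupancy bound is
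$$
u_t(s):=\big(\sqrt{x_t(s)}+\sqrt{\zeta_t}\big)^2,\qquad u_t(s,a):=u_t(s)\pi_t(a\mid s).
$$

**Random Deadlines and Loss Estimator $g_t$.** The deadline at $i\in\mathcal J$ is drawn independently and uniformly from $[0,\tau_t(i)]$. Other pairs have no deadline and receive the estimate zero. With $I_t(i)$ indicating a visit to $i$, define
$$
g_t(i):=\frac{I_t(i)}{u_t(i)}\left(W_t(i)+\frac{W_t(i)^2}{4\tau_t(i)}\right).\tag{4}
$$
The quadratic term uses only part of the saved time, so the estimator remains optimistic for $\ell_t$.

**Deadline Scales $\tau_t$.** Let $x_t(i\mid s,a)$ and $x_t(i\mid s)$ be the probabilities of visiting $i$ under $(\underline P,\pi_t)$ when starting from $(s,a)$ and from $s$. The starting pair counts as visited. For $i$ and $j=(s,a)$ in $\mathcal J$, set
$$
\mathsf K_t(j,i):=\frac{x_t(j)}{x_t(i)}\big(x_t(i\mid s,a)-x_t(i\mid s)\big),\qquad
\frac1{\tau_t(i)}:=16H\sum_{j\in\mathcal J}\frac{|\mathsf K_t(j,i)|}{\beta_t(j)}.\tag{5}
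$$
The kernel $\mathsf K_t$ measures how a loss seen at $i$ moves the advantage at $j$. For $i=(s,a)$ we have $\mathsf K_t(i,i)=1-\pi_t(a\mid s)>0$, so every $\tau_t(i)$ is finite.

**Learning-rate Schedule and Overall FTRL Update.** Put $\bar x_t(s,a):=x_t(s,a)(1-\pi_t(a\mid s))$ and $G_t(j):=1+\sum_{k<t}\bar x_k(j)$. If the current epoch began in episode $t_0$, then
$$
\beta_t(j):=8H\sqrt{G_t(j)/\Gamma},\qquad
x_t:=\arg\min_{x\in\Omega}\Big\{\sum_{k=t_0}^{t-1}\langle x,g_k\rangle-\sum_{j\in\mathcal J}\beta_t(j)\log x(j)\Big\}.\tag{6}
$$

> **Algorithm 1: FTRL with Random Deadlines**
>
> For $t=1,\dots,T$:
> 1. If an epoch begins, recompute $\underline P$, $\mathcal J$ and $\Omega$.
> 2. Compute $\beta_t$ and $x_t$ by (6), then $\pi_t$, $\zeta_t$ and $u_t$.
> 3. Compute $\tau_t$ by (5).
> 4. Execute $\pi_t$, with a deadline uniform on $[0,\tau_t(i)]$ at each visited $i\in\mathcal J$.
> 5. Form $g_t$ by (4) and update the counts.

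## 4 Analysis

Let $\mathsf D_T(\pi)$ be the expected number of episodes in which the learner takes some action that $\pi$ would not take. Set $\mathsf B_0:=HSA\sqrt\Gamma+\mathbb 1^U\{HS^3A\Lambda^2\}$ and
$$
\mathsf B_T(\pi):=H\sqrt\Gamma\sum_s\sum_{a\ne\pi(s)}\sqrt{n_T(s,a)}+\mathbb 1^U\Big\{HS^{3/2}\Lambda\sqrt{A\,\mathsf D_T(\pi)}\Big\}+\mathsf B_0.\tag{7}
$$

**Theorem 4.1 (Data-dependent Bound).** *Under Definition 2.1, Algorithm 1 satisfies $\max\{\mathrm{Reg}_T(\pi),N_T\}\lesssim\mathsf B_T(\pi)$ for every deterministic policy $\pi$.*

**Remark 4.2.** For known transitions, the main term of (7) is that of Anonymous (2027, Theorem 4.1) at $\varepsilon=2$ and $\sigma=1$, with $\Lambda$ in place of $\log T$. Here the losses need not have any finite moment beyond the first.

**Theorem 4.3 (Regret Guarantees).** *Under Definition 2.1, Algorithm 1 satisfies, for every deterministic $\pi$,*
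$$
\max\{\mathrm{Reg}_T(\pi),N_T\}\lesssim\sqrt{H^3SAT\,\Gamma}+\mathbb 1^U\big\{HS^{3/2}\Lambda\sqrt{AT}\big\}+\mathsf B_0.\tag{8}
$$
*Suppose also that Definition 2.2 holds and that, for some $M>0$ and $\kappa\ge1$,*
$$
\mathbb E_t\big[(Y_t(i)-M)_+\big]\le\frac{\Delta_{\min}}{2H},\qquad\mathbb E_t\big[\min\{Y_t(i),M\}^2\big]\le\kappa^2\qquad\text{for all }t,i.\tag{9}
$$
*Then*
$$
\mathrm{Reg}_T(\pi^\star)\lesssim\kappa\mathcal W+\sqrt{\mathcal W\mathcal C}+\mathsf B_0,\qquad
\mathcal W:=\sum_s\sum_{a\ne\pi^\star(s)}\frac{H^2\Gamma}{\Delta(s,a)}+\mathbb 1^U\Big\{\frac{H^2S^3A\Lambda^2}{\Delta_{\min}}\Big\}.\tag{10}
$$

Every i.i.d. environment with finite means satisfies (9) for some $M$ and $\kappa$. If optimal actions are unique, the regret is thus $\mathcal O(\log T)$ for known transitions and $\mathcal O(\log^2T)$ for unknown transitions.

To specialize to $\mathbb E_t[Y_t(i)^\varepsilon]\le\sigma$, define
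$$
\kappa_\varepsilon(z):=\big(\sigma z^{\varepsilon-2}\big)^{\frac1{2(\varepsilon-1)}}.
$$
Take $z=\Delta_{\min}/(2H)$ and $M=(\sigma/z)^{1/(\varepsilon-1)}$. The two expectations in (9) are at most $\sigma M^{1-\varepsilon}=z$ and $\sigma M^{2-\varepsilon}=\kappa_\varepsilon(z)^2$. Hence (10) holds with $\kappa=\max\{1,\kappa_\varepsilon(z)\}$, simultaneously for every valid pair $(\varepsilon,\sigma)$.

For known transitions and equal gaps, the bounded-loss rate of Dann et al. (2023) is of order $\mathcal W$, and the heavy-tailed rate of Anonymous (2027) is of order $\kappa^2\mathcal W$. Our rate is their geometric mean.

The next theorem shows that the remaining factor $\kappa$ is necessary. It uses the *uniform kernel*, under which the next state is uniform in the next layer regardless of the current pair.

**Theorem 4.4 (Price of Both Worlds).** *Let $\varepsilon\in(1,2]$, $\sigma\ge1$, $0<\Delta\le1/50$ and $\delta:=\Delta/\kappa_\varepsilon(\Delta)$. Take the known uniform kernel and fixed-price recovery. Suppose a learner has regret at most $R>0$, against every deterministic policy, in every oblivious environment that satisfies Definition 2.1 and $\mathbb E_t[Y_t(i)^\varepsilon]\le2\sigma$. Then this class contains an i.i.d. environment with all gaps in $[\Delta,2\Delta]$, not depending on $T$ or the learner, in which*
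$$
\mathrm{Reg}_T(\pi^\star)\ge\frac{S(A-1)}{48000}\cdot\frac{\kappa_\varepsilon(\Delta)}{\Delta}\left\lfloor\log_2\frac{T}{S\max\{2R/\delta,\delta^{-2}\}}\right\rfloor.
$$

If $R\le T^{1-c}$ for a fixed $c>0$, the right side is asymptotically $\Omega(c\,SA\,\kappa_\varepsilon(\Delta)\Delta^{-1}\log T)$. For known transitions and comparable gaps, (10) is therefore optimal in $S$, $A$, $\sigma$, $\Delta$ and $T$. Without an adversarial requirement, the factor $\kappa$ disappears.

**Theorem 4.5 (The Stochastic Regime Alone).** *For $H=1$, there is a learner, given $T$ and $A$, such that every i.i.d. environment satisfying Definition 2.1 has*
$$
\limsup_{T\to\infty}\frac{\mathrm{Reg}_T(\pi^\star)}{\log T}\le128\sum_{a:\Delta(a)>0}\frac1{\Delta(a)}.
$$

For $\varepsilon<2$, we have $\kappa_\varepsilon(\Delta)\to\infty$ as $\Delta\to0$. Theorems 4.4 and 4.5 thus separate BOBW learners from purely stochastic ones by an unbounded factor. The order in Theorem 4.5 cannot be improved, because fixed-price timeouts never help with Bernoulli losses.

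We next ask how many timeouts are needed.

**Theorem 4.6 (Regret under a Timeout Budget).** *Let $\varepsilon\in[1,2]$, $HT\ge SA$ and $N\ge0$. Consider known transitions and environments that satisfy Definition 2.1 and $\mathbb E_t[Y_t(i)^\varepsilon]\le1$. Define*
$$
\bar N:=\min\big\{\max\{N,SA\},\sqrt{HSAT}\big\},\qquad\mathsf R(N):=(HSAT)^{1/\varepsilon}\,\bar N^{1-2/\varepsilon}.
$$
*For every kernel, some learner has $N_T\le N$ and regret $\lesssim\Lambda\,\mathsf R(N)$ in all these environments. Conversely, take the uniform kernel with all decision layers after the first of equal size. Every learner that always has $N_T\le N$ suffers regret $\gtrsim\mathsf R(N)$ in some such i.i.d. environment.*

The curve starts at $H^{1/\varepsilon}(SA)^{1-1/\varepsilon}T^{1/\varepsilon}$ and reaches $\sqrt{HSAT}$ at $N=\sqrt{HSAT}$. For $\varepsilon<2$, the number of timeouts in (8) therefore has the optimal exponent in $T$.

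Finally, we give the comparator the same ability as the learner. Under fixed-price recovery, a wait $y$ with deadline $\theta$ costs
$$
c(y,\theta):=\min\{y,\theta\}+\mathbb 1\{y>\theta\}.
$$

**Theorem 4.7 (Comparators with Deadlines).** *Under Definition 2.1, known transitions and fixed-price recovery, there is a learner such that every policy $\pi$ and all fixed deadlines $\theta(i)\in[0,\infty]$ satisfy*
$$
\mathbb E\sum_{t=1}^T\Big(\mathrm{Cost}_t-\sum_i\mu^\pi(i)\,c(Y_t(i),\theta(i))\Big)\lesssim\big(\sqrt{HSAT}+SA\big)\Lambda^2.
$$

*Proof Sketch of Theorem 4.1.* Suppose $P$ is known, so that $u_t=x_t=\mu_t$. The loss charged to FTRL is
$$
\langle x_t,g_t\rangle=\sum_{i\text{ visited}}\Big(W_t(i)+\frac{W_t(i)^2}{4\tau_t(i)}\Big).
$$
The choice (5) makes the stability term at most $\sum_{i\text{ visited}}W_t(i)^2/(8\tau_t(i))$, so the quadratic term covers it. Meanwhile $\mathbb E_t[g_t]\le\ell_t$. The learner's waits therefore exceed the comparator's losses by at most the FTRL penalty, which is about $\Lambda\sum_j\beta_T(j)$.

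A visit times out with probability at most $1/\tau_t(i)$. The expected recovery cost of an episode is then of order at most $H^2\sum_j\bar x_t(j)/\beta_t(j)$. The schedule (6) balances this against the penalty. Appendix B gives the full proof for both transition settings. ∎

## 5 Conclusion

For waiting-time losses, the rate $T^{1/\varepsilon}$ is the price of never interrupting a wait. About $\sqrt T$ timeouts remove it. In the exponents of $T$ and $\Delta$, the tails then matter only to a learner who must perform well in both regimes.

Three limitations remain. The factor $\kappa$ in (10) depends on the smallest gap, so (10) need not improve on earlier bounds when the gaps are very unequal. The dependence on $H$, and on $S$ and $A$ for unknown transitions, is not optimized in Theorem 4.3. Algorithm 1 also solves a convex program in each episode, and we have not obtained (10) by state-wise policy updates.

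## A Additional Literature Review

**Online Learning with Heavy-tailed Losses.** Shibukawa & Ito (2026) show that the rate $T^{1/\varepsilon}$ persists with full information and nonnegative losses. More feedback therefore cannot substitute for timeouts. Genalti & Metelli (2026) study the cost of unknown tail parameters. Cassel & Rosenberg (2026) treat stochastic MDPs with nonnegative losses of unknown finite variance.

**Restarts and Additional Actions.** That restarts shorten heavy-tailed running times is classical (Luby et al., 1993; Gomes et al., 2000). Gagliolo & Schmidhuber (2007) use a bandit algorithm to combine restart strategies. Closest to our model, Cayci et al. (2020) learn restart times in stochastic bandits under a time budget. We are not aware of earlier results on the trade-off between regret and timeouts, or on the price of adaptation with timeouts. Neu & Zhivotovskiy (2020) use another additional action, abstention, to offset the second-order term in prediction with expert advice.

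**Techniques We Borrow.** Quadratic corrections to losses appear in Cesa-Bianchi et al. (2007) and Wei & Luo (2018). Upper occupancy bounds come from Jin et al. (2020). Jin et al. (2021) shift losses to advantages and split occupancies according to agreement with the comparator. Ito et al. (2025) use log-barrier learning rates specific to each pair. The aim of making tail corrections vanish at deterministic policies comes from the centered estimator of Anonymous (2027).

## B Proofs for Algorithm 1

Call an epoch *good* if, for all $i$ and all nonterminal $s'$,
$$
0\le\sqrt{P(s'\mid i)}-\sqrt{\underline P(s'\mid i)}\le2\sqrt{2\Lambda/\max\{1,\nu(i)\}}.
$$
For known transitions, the single epoch is good. Let $\chi_t$ indicate that episode $t$ lies in a good epoch. It is determined when that epoch begins. By Lemma E.2, $\mathbb E\sum_t(1-\chi_t)\le1$, and $x_t\le\mu_t\le u_t$ whenever $\chi_t=1$.

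We may draw a deadline for every pair in $\mathcal J$, visited or not. Then $W_t(i)$ is conditionally independent of $I_t(i)$. Define
$$
w_t(i):=\mathbb E_t[W_t(i)],\qquad d_t(i):=\ell_t(i)-w_t(i),\qquad v_t(i):=\frac{\mathbb E_t[W_t(i)^2]}{\tau_t(i)},\qquad\rho_t(i):=\frac{\mu_t(i)}{u_t(i)}.
$$
Thus $d_t$ is the mean saved time. Outside $\mathcal J$ we have $d_t=0$, and we set $v_t=\rho_t=1/\tau_t=0$. Products of vectors are coordinatewise. Lemma B.1 gives
$$
v_t\le2d_t,\qquad w_t+v_t/4\le\ell_t,\qquad\mathbb E_t[g_t]=\rho_t(w_t+v_t/4).\tag{11}
$$

Fix a deterministic $\pi$, and let $x^\pi$ be its occupancy under $\underline P$. Let $\mu_t^{\rm on}(i)$ be the probability that $\pi_t$ visits $i$ with every action so far, including the one at $i$, agreeing with $\pi$. Put $\mu_t^{\rm off}:=\mu_t-\mu_t^{\rm on}$. Define $x_t^{\rm on}$ and $x_t^{\rm off}$ in the same way under $\underline P$.

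Each of $\mu_t^{\rm on}$, $\mu_t^{\rm off}$ and $\mu^\pi-\mu_t^{\rm on}$ is a sum of products of transition probabilities with nonnegative coefficients. In a good epoch $\underline P\le P$, so
$$
x_t^{\rm on}\le\mu_t^{\rm on},\qquad x_t^{\rm off}\le\mu_t^{\rm off},\qquad0\le x^\pi-x_t^{\rm on}\le\mu^\pi-\mu_t^{\rm on}.\tag{12}
$$
Let $y_t:=\rho_tx_t^{\rm off}$ and $e_t:=\|\mu_t^{\rm off}-y_t\|_1$. We track five totals:
$$
\begin{aligned}
\mathsf R_0&:=\mathbb E\sum_t\big(\langle\mu_t,w_t\rangle-\langle\mu^\pi,\ell_t\rangle\big),&\mathsf S&:=\mathbb E\sum_t\chi_t\langle\mu_t^{\rm on},d_t\rangle,&\mathsf V&:=\mathbb E\sum_t\chi_t\langle y_t,v_t\rangle,\\
\mathsf U&:=\mathbb E\sum_t\langle x_t,1/\tau_t\rangle,&\mathsf E&:=\mathbb E\sum_t\chi_te_t.
\end{aligned}
$$
The total $\mathsf R_0$ is the regret without recovery costs, so $\mathrm{Reg}_T(\pi)\le\mathsf R_0+N_T$.

### B.1 Proof of the Main Results

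*Proof of Theorem 4.1.* Write $\mathsf B:=\mathsf B_T(\pi)$, and let $\mathrm{Stab}_t$ be the stability term of Lemma E.1.

**One episode.** Suppose $\chi_t=1$. By (11) and Lemma B.2, and then by (12) and $w_t\le1$,
$$
\begin{aligned}
&\mathbb E_t\big[\langle x_t-x^\pi,g_t\rangle-\mathrm{Stab}_t\big]\\
&\quad\ge\langle x_t,\rho_t(w_t+v_t/8)\rangle-\langle x^\pi,\rho_t(w_t+v_t/4)\rangle\\
&\quad=\langle y_t,w_t+v_t/8\rangle-\tfrac18\langle x_t^{\rm on},\rho_tv_t\rangle-\langle x^\pi-x_t^{\rm on},\rho_t(w_t+v_t/4)\rangle\\
&\quad\ge\langle\mu_t^{\rm off},w_t\rangle-e_t+\tfrac18\langle y_t,v_t\rangle-\tfrac14\langle\mu_t^{\rm on},d_t\rangle-\langle\mu^\pi-\mu_t^{\rm on},\ell_t\rangle\\
&\quad=\langle\mu_t,w_t\rangle-\langle\mu^\pi,\ell_t\rangle+\tfrac34\langle\mu_t^{\rm on},d_t\rangle+\tfrac18\langle y_t,v_t\rangle-e_t.
\end{aligned}
$$

**Summing over epochs.** Apply Lemma E.1 in each good epoch. There are at most $\Gamma/\Lambda$ epochs. The last term of that lemma contributes at most $H$ in expectation, since $\mathbb E_t[g_t]\le1$ coordinatewise in good epochs. The other epochs contribute at most $H$ to $\mathsf R_0$. Hence
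$$
\mathsf R_0+\tfrac34\mathsf S+\tfrac18\mathsf V\le8H\sqrt\Gamma\,\mathbb E\sum_j\sqrt{G_{T+1}(j)}+2H+\mathsf E.\tag{13}
$$

**Removing the comparator's actions.** For $a\ne\pi(s)$, we have $\mathbb E[G_{T+1}(s,a)]\le2+n_T(s,a)$. Also $\bar x_t(s,\pi(s))\le\sum_{a\ne\pi(s)}x_t(s,a)$, so $\mathbb E[G_{T+1}(s,\pi(s))]\le2+\sum_{a\ne\pi(s)}n_T(s,a)$. Concavity and subadditivity of the square root give
$$
\mathbb E\sum_j\sqrt{G_{T+1}(j)}\le2SA+2\sum_s\sum_{a\ne\pi(s)}\sqrt{n_T(s,a)}.\tag{14}
$$
Lemma B.3 gives $\mathsf E\lesssim\mathsf B$. The right side of (13) is therefore $\lesssim\mathsf B$.

**Counting timeouts.** Since $G_t(j)\ge\sum_{k\le t}\bar x_k(j)$, we have $\sum_t\bar x_t(j)/\sqrt{G_t(j)}\le2\sqrt{G_{T+1}(j)}$. Lemma B.2 and (14) yield
$$
\mathsf U\le8H\sqrt\Gamma\,\mathbb E\sum_j\sqrt{G_{T+1}(j)}\lesssim\mathsf B.
$$
A visit to $i$ times out with probability at most $\min\{1,1/\tau_t(i)\}$. In good epochs, $\mu_t(s,a)\le2x_t(s,a)+2\zeta_t\pi_t(a\mid s)$. By Lemma E.2,
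$$
N_T\le H+2\mathsf U+2S\,\mathbb E\sum_t\chi_t\zeta_t\lesssim\mathsf B.
$$
We have shown that
$$
\mathsf R_0+\tfrac34\mathsf S+\tfrac18\mathsf V\lesssim\mathsf B,\qquad\mathsf U+\mathsf E+N_T\lesssim\mathsf B.\tag{15}
$$
The theorem follows because $\mathsf S,\mathsf V\ge0$. ∎

*Proof of Theorem 4.3.* Bound (8) follows from $\sum_in_T(i)=HT$, Cauchy–Schwarz and $\mathsf D_T(\pi)\le T$.

For (10), take $\pi=\pi^\star$ and let $\mathsf G:=\sum_s\sum_{a\ne\pi^\star(s)}\Delta(s,a)n_T(s,a)$. Then $\mathsf D_T(\pi^\star)\le\mathsf G/\Delta_{\min}$, and Cauchy–Schwarz in (7) gives
$$
\mathsf B\le\mathsf B_0+\sqrt{2\mathcal W\mathsf G}.\tag{16}
$$
If $\mathrm{Reg}_T(\pi^\star)\le0$, there is nothing to prove. Otherwise $\mathsf R_0\ge-N_T$, so (15) implies $\mathsf S+\mathsf V\lesssim\mathsf B$.

By (2) and $d_t\le1$,
$$
\mathsf G-\mathcal C\le\mathsf R_0+\mathbb E\sum_t\langle\mu_t,d_t\rangle\le\mathsf R_0+H+\mathsf S+\mathsf E+\mathbb E\sum_t\chi_t\langle y_t,d_t\rangle.
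$$
In good epochs $y_t\le x_t$, and $\mathbb E\sum_t\chi_t\|y_t\|_1\le H\mathsf D_T(\pi^\star)$. Lemma B.1(c), condition (9) and Cauchy–Schwarz bound the last term by
$$
\tfrac32\mathsf V+\frac{\Delta_{\min}}{2H}\cdot H\mathsf D_T(\pi^\star)+\kappa\sqrt{3\mathsf V\mathsf U}\le\tfrac32\mathsf V+\tfrac12\mathsf G+\kappa\sqrt{3\mathsf V\mathsf U}.
$$
Thus $\mathsf G\lesssim\mathcal C+\kappa\mathsf B$. Substituting into (16) gives $\mathsf B\lesssim\mathsf B_0+\sqrt{\mathcal W\mathcal C}+\sqrt{\kappa\mathcal W\mathsf B}$. Hence $\mathsf B\lesssim\mathsf B_0+\sqrt{\mathcal W\mathcal C}+\kappa\mathcal W$, and Theorem 4.1 finishes the proof. ∎

### B.2 Bounding the Saved Time

**Lemma B.1 (Uniform Deadline).** *Let $Y\ge0$ have finite mean, and let $\theta$ be independent and uniform on $[0,\tau]$. Put $W=\min\{Y,\theta\}$, $d=\mathbb E[Y-W]$ and $v=\mathbb E[W^2]/\tau$. Then:*

*(a) $\mathbb P(Y>\theta)\le\mathbb E[Y]/\tau$.*

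*(b) $v\le2d$. In particular, $\mathbb E[W+W^2/(4\tau)]\le\mathbb E[Y]$.*

*(c) For every $M>0$, $\;d\le\frac32v+\mathbb E[(Y-M)_+]+\sqrt{\mathbb E[\min\{Y,M\}^2]}\sqrt{3v/\tau}$.*

*Proof.* Let $\bar Y=\min\{Y,\tau\}$. Integrating over $\theta$ gives
$$
\mathbb P(Y>\theta\mid Y)=\frac{\bar Y}\tau,\qquad\mathbb E[W\mid Y]=\bar Y-\frac{\bar Y^2}{2\tau},\qquad\mathbb E[W^2\mid Y]=\bar Y^2-\frac{2\bar Y^3}{3\tau}\in\Big[\frac{\bar Y^2}3,\bar Y^2\Big].
$$
So $d=\mathbb E[(Y-\tau)_+]+\mathbb E[\bar Y^2]/(2\tau)$ and $v\le\mathbb E[\bar Y^2]/\tau\le3v$. This proves (a) and (b), and shows $\mathbb P(Y>\tau)\le3v/\tau$. For (c), use
$$
(Y-\tau)_+\le(Y-M)_++\min\{Y,M\}\mathbb 1\{Y>\tau\}
$$
and apply Cauchy–Schwarz to the last term. ∎

### B.3 Bounding the Stability Term

**Lemma B.2.** *In every episode,*
$$
\mathbb E_t[\mathrm{Stab}_t]\le\tfrac18\langle x_t,\rho_tv_t\rangle,\qquad\langle x_t,1/\tau_t\rangle\le32H^2\sum_j\frac{\bar x_t(j)}{\beta_t(j)}.
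$$

*Proof.* Drop the index $t$ and let $j=(s,a)$. Both $x(j)x(i\mid s,a)$ and $x(j)x(i\mid s)$ lie in $[0,x(i)]$, so $|\mathsf K(j,i)|\le1$. Moreover,
$$
x(\cdot\mid s,a)-x(\cdot\mid s)=\sum_{b\ne a}\pi_t(b\mid s)\big(x(\cdot\mid s,a)-x(\cdot\mid s,b)\big).
$$
Each occupancy has mass at most $H$, so $\sum_ix(i)|\mathsf K(j,i)|\le2H\bar x(j)$. With (5), this proves the second claim.

Let $Q$ and $V$ be the value functions of $\pi_t$ for the loss $g$ under $\underline P$. The performance-difference identity and $\sum_ax(s,a)(Q(s,a)-V(s))=0$ give, for all $x'\in\Omega$,
$$
\langle x-x',g\rangle=\sum_{j\in\mathcal J}\xi_j\Big(1-\frac{x'(j)}{x(j)}\Big),\qquad\xi_j:=x(j)\big(Q(j)-V(s)\big)=\sum_i\mathsf K(j,i)z_i,
$$
where $z_i:=x(i)g(i)$. At most $H$ of the $z_i$ are nonzero. Since $W(i)\le\tau(i)$ and $x\le u$,
$$
0\le z_i\le\tfrac54I(i)\frac{x(i)}{u(i)}W(i)\le\tfrac54\tau(i).
$$
By (5), $|\mathsf K(j,i)|/\beta(j)\le1/(16H\tau(i))$. Hence $|\xi_j|/\beta(j)\le5/64$.

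We now use Lemma E.1, the bound $r-\log(1+r)\le r^2$ for $r\ge-1/2$, and Cauchy–Schwarz:
$$
\mathrm{Stab}\le\sum_j\frac{\xi_j^2}{\beta(j)}\le H\sum_{i,j}\frac{|\mathsf K(j,i)|z_i^2}{\beta(j)}=\sum_i\frac{z_i^2}{16\tau(i)}\le\sum_iI(i)\frac{x(i)}{u(i)}\frac{W(i)^2}{8\tau(i)}.
$$
Taking conditional expectations proves the first claim. ∎

### B.4 Bounding the Transition Error

**Lemma B.3.** *We have $\mathsf E\lesssim\mathbb 1^U\{HS^{3/2}\Lambda\sqrt{A\,\mathsf D_T(\pi)}\}$.*

*Proof.* For known transitions, $e_t=0$. Otherwise, suppose $\chi_t=1$. Let $p_t$ be the conditional probability that episode $t$ contains a deviation from $\pi$. Write
$$
\mu_t^{\rm off}-y_t=(\mu_t^{\rm off}-x_t^{\rm off})+(1-\rho_t)x_t^{\rm off}.
$$
In each layer, apply Lemma E.2(b) to the prefixes that contain a deviation. The first vector then has mass at most $2\sqrt{p_t\zeta_t}$ per layer.

At a state reachable in the model,
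$$
1-\rho_t(s,a)\le1-\frac{x_t(s)}{u_t(s)}\le2\Big(1-\sqrt{x_t(s)/u_t(s)}\Big)=2\sqrt{\zeta_t/u_t(s)}.
$$
Since $x_t^{\rm off}(s):=\sum_ax_t^{\rm off}(s,a)\le u_t(s)$, the second vector has mass at most $2\sqrt{\zeta_t}\sum_s\sqrt{x_t^{\rm off}(s)}\le2\sqrt{SHp_t\zeta_t}$.

As $H\le S$, we obtain $e_t\le4\sqrt{SHp_t\zeta_t}$. Conclude by Cauchy–Schwarz, $\mathbb E\sum_tp_t=\mathsf D_T(\pi)$ and Lemma E.2(c). ∎

## C Proofs for the Price of Both Worlds

We use two immediate properties of the fixed-price cost:
$$
c(y,\theta)\ge\min\{y,1\},\qquad c(y,\theta')\le c(y,\theta)+\theta'-\theta\quad\text{for }\theta\le\theta'<\infty.\tag{17}
$$

### C.1 The Lower Bound

The proof considers geometrically spaced time scales, in the spirit of Auer & Chiang (2016).

*Proof of Theorem 4.4.* Let $M=(\sigma/\Delta)^{1/(\varepsilon-1)}$ and $p=\Delta/M$. Then $p=\delta^2$, $\delta\le\Delta$ and $pM^\varepsilon=\sigma$.

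**The stochastic environment.** All entries are independent. Action $1$ has Bernoulli$(1/2)$ loss at every state. Every other action has loss $1$ with probability $1/2+\delta$, a *spike* $M$ with probability $p$, and loss $0$ otherwise. All gaps equal $\Delta+\delta$. The means are at most one and the $\varepsilon$-th moments are at most $2\sigma$.

By (17), action $1$ costs at least $1/2$ in expectation under any deadline. Another action with deadline $\theta$ costs at least $1/2+\delta+p\min\{\theta,M\}$. For $i=(s,a)$ with $a\ne1$, define
$$
b_t(i):=\mathbb E\big[I_t(i)\big(\delta+p\min\{\theta_t(i),M\}\big)\big],
$$
where $\theta_t(i)$ is the deadline used. Then $\mathrm{Reg}_T(\pi^\star)\ge\sum_{i,t}b_t(i)$.

Fix such an $i$. Let $w\ge1/S$ be the probability of visiting $s$, which is the same for all policies. Let $m$ be a power of two with $m_0\le m\le T$, where $m_0:=S\max\{2R/\delta,\delta^{-2}\}$. We will show that
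$$
X_m:=\sum_{t\le m}\sqrt{t/m}\;b_t(i)\ge\frac1{12000\,\delta}.\tag{18}
$$

**The alternative environment.** Make three changes:

- For $t\le m$, replace a spike at $i$ by $\min\{M,E_t\}$, where $E_t$ is an independent exponential variable of rate $\delta\sqrt{t/m}$.
- For $m/2<t\le m$, lower the probability of loss $1$ at $i$ to $1/2-7\delta$, moving the mass to $0$.
- For $t>m$, set all losses to zero.

This environment is oblivious. Its losses are stochastically smaller, so it belongs to the class. Write $\mathbb E'$ for its expectation.

Consider the policy that takes $a$ at $s$ and action $1$ elsewhere. Since $\sum_{t\le m}\sqrt{m/t}\le2m$, its total mean loss is at most
$$
\frac{Hm}2+w\Big(\frac{m\delta}2-\frac{7m\delta}2+\sum_{t\le m}\delta\sqrt{m/t}\Big)\le\frac{Hm}2-wm\delta.
$$
Let $F:=\frac2m\sum_{m/2<t\le m}\pi_t(a\mid s)\in[0,1]$. By (17), the learner's expected cost is at least $Hm/2-\frac72wm\delta\,\mathbb E'[F]$. Its regret is at most $R\le wm\delta/2$, so $\mathbb E'[F]\ge1/7$.

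**The cost of noticing the change.** In the stochastic environment, $b_t(i)\ge\delta w\,\mathbb E[\pi_t(a\mid s)]$. Since $wm\ge\delta^{-2}$, this gives $\mathbb E[F]\le3\delta X_m$.

We bound the KL divergence from the stochastic environment to the alternative over the first $m$ episodes. After each visit, reveal whether the loss was of type $0$, type $1$ or spike. This can only increase the divergence.

The type contributes only when $t>m/2$. Its contribution per visit is at most its chi-squared divergence,
$$
64\delta^2\Big(\frac1{1/2-7\delta}+\frac1{1/2+7\delta-p}\Big)\le320\delta^2.
$$
Given a spike and a deadline $\theta$, the observation is deterministic in the stochastic environment. In the alternative, that observation has probability $\exp(-\delta\sqrt{t/m}\min\{\theta,M\})$. The chain rule therefore gives
$$
\mathrm{KL}\le320\delta\sum_{m/2<t\le m}b_t(i)+\delta X_m\le460\,\delta X_m.
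$$
Pinsker's inequality yields $1/7\le3\delta X_m+\sqrt{230\,\delta X_m}$. This fails if $\delta X_m<1/12000$, which proves (18).

**Summing over scales.** For each $t$, the sum of $\sqrt{t/m}$ over powers of two $m\ge t$ is at most $4$. The interval $[m_0,T]$ contains at least $\lfloor\log_2(T/m_0)\rfloor$ powers of two. Hence
$$
\sum_tb_t(i)\ge\frac{\lfloor\log_2(T/m_0)\rfloor}{48000\,\delta}.
$$
Summing over the $S(A-1)$ choices of $i$ completes the proof. ∎

### C.2 A Learner for the Stochastic Regime

The proof rests on a dichotomy. Either some deadline beats the benchmark, or the best action has an exponential tail.

*Proof of Theorem 4.5.* Let $J=\lceil(\log T)^{1/8}\rceil$ and $\iota=2\log T$. An *option* is a pair $o=(a,\theta)$ with $\theta\in\{0,1/J,\dots,J\}\cup\{\infty\}$. It is *timed* if $\theta<\infty$.

Playing $o$ reveals $c(Y(a),\theta)$. The mean $c_o\le2$ of this quantity is an upper bound on the expected cost of the play. Let $\hat c_{o,n}$ be its average over the first $n$ plays of $o$. The learner plays an option of smallest index, defined after $n$ plays as follows:

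- An untimed option has index $-\infty$ if $n=0$. Otherwise its index is $\hat c_{o,n}-r_n$, where $r_n:=4\max\{\sqrt{\iota/n},\iota/n\}$.
- A timed option has index $-\infty$ if $n<J$. Otherwise its index is $\hat c_{o,n}+1/J$.

With $\ell^\star=\min_a\ell(a)$, the regret is at most $\sum_o(c_o-\ell^\star)\,\mathbb E[\text{plays of }o]$. Asymptotic notation below refers to a fixed environment. We need two counting facts.

(F1) By Hoeffding's inequality, the expected number of plays of a timed option $o$ at an index at most $c_o$ is at most
$$
J+\sum_{n\ge1}\exp\Big(-\frac{2n}{J^2(J+1)^2}\Big)\le3J^4.
$$
The total over timed options is $\mathcal O(AJ^6)=o(\log T)$.

(F2) Fix $g\in(0,1]$. The expected number of plays of $o=(a,\infty)$ at an index at most $\ell(a)-g$ is at most $128g^{-2}\log T+\mathcal O(1)$. Indeed, once $n\ge64\iota/g^2$, such a play requires $\hat c_{o,n}\le\ell(a)-g/2$. Truncate $Y(a)$ at a fixed level that loses at most $g/4$ of its mean. Hoeffding's inequality then shows that these probabilities have a finite sum independent of $T$.

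**Case 1: $\mathbb E[c(Y(a),\theta)]\ge\ell^\star$ for all $a$ and $\theta$.** Let $Y$ be the loss of a best action and put $\phi(\theta)=\mathbb E[(Y-\theta)_+]$. The case assumption says $\phi(\theta)\le\mathbb P(Y>\theta)$. The right side equals $-\phi'(\theta)$ almost everywhere, so $\phi(\theta)\le e^{-\theta}$. For $0\le\lambda\le1/2$,
$$
\mathbb E[e^{\lambda Y}]=1+\lambda\ell^\star+\lambda^2\int_0^\infty e^{\lambda\theta}\phi(\theta)\,d\theta\le e^{\lambda\ell^\star+2\lambda^2}.
$$
Chernoff's bound with $\lambda=\min\{r_n/4,1/2\}$ shows that the index of this untimed action exceeds $\ell^\star$ after $n$ plays with probability at most $e^{-\iota}$. So, with probability at least $1-1/T$, every played option has index at most $\ell^\star\le c_o$.

Apply (F1), and apply (F2) with $g=\Delta(a)$. The regret is at most $128\sum_{a:\Delta(a)>0}\Delta(a)^{-1}\log T+o(\log T)$.

**Case 2: $\mathbb E[c(Y(a),\theta)]\le\ell^\star-3g$ for some $a$, finite $\theta$ and $g>0$.** For large $T$, round $\theta$ up to the grid. By (17), this raises the mean by at most $1/J$, and the observations are at most $\theta+2$. Apply Hoeffding's inequality with a union bound over $n\ge J$. With probability $1-o(1)$, the index of this option never exceeds $\ell^\star-g$.

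On that event, every played option has index at most $\ell^\star-g$. By (F1) and (F2), options with $c_o\ge\ell^\star-g$ then receive $\mathcal O(\log T)$ plays in expectation. The regret is at most $-gT+o(T)$, which is eventually negative. ∎

## D Proofs for Timeout Budgets and Comparators with Deadlines

### D.1 The Timeout Budget

*Proof of Theorem 4.6.* **Upper bound.** Let $\gamma:=(HSAT/\bar N^2)^{1/\varepsilon}\ge1$, so that $\mathsf R(N)=\bar N\gamma\ge H$. Run (6) with $\underline P=P$, a constant $\beta$, and $g_t(i)=I_t(i)\widehat Y_t(i)/x_t(i)$. The surrogate $\widehat Y_t\ge0$ chosen below has mean at most $\ell_t$. Lemma E.1 with $\xi_i=I_t(i)\widehat Y_t(i)$ gives
$$
\mathbb E\sum_{t,i}I_t(i)\,\beta\log\Big(1+\frac{\widehat Y_t(i)}\beta\Big)-\mathbb E\sum_t\langle\mu^\pi,\ell_t\rangle\le\Lambda SA\beta+H.\tag{19}
$$

If $N<SA$, use no deadlines, and take $\widehat Y=Y$ and $\beta=\gamma$. For $r\ge0$, we have $r-\log(1+r)\le\min\{r,r^2\}\le r^\varepsilon$. The regret is thus at most
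$$
\Lambda SA\gamma+H+HT\gamma^{1-\varepsilon}=(\Lambda+1)\bar N\gamma+H.
$$

If $N\ge SA$, let $\tau=\bar N\gamma/(SA)$ and $\beta=8\tau$. Draw each deadline uniformly from $[\gamma,\gamma+\tau]$. Put $W'=(W-\gamma)_+$ and $\widehat Y=W+W'^2/(4\tau)$.

Apply Lemma B.1 to $(Y-\gamma)_+$, whose mean is at most $\gamma^{1-\varepsilon}$. It gives $\mathbb E_t[\widehat Y]\le\ell_t$ and
$$
N_T\le HT\gamma^{1-\varepsilon}/\tau=\bar N\le N.
$$
Since $\widehat Y\le\min\{Y,\gamma\}+\frac54W'$, we have $\widehat Y^2\le2\min\{Y,\gamma\}^2+4W'^2$. Therefore
$$
\beta\log(1+\widehat Y/\beta)\ge\widehat Y-\frac{\widehat Y^2}{16\tau}\ge W-\frac{\min\{Y,\gamma\}^2}{8\tau}.
$$
By (19), the regret is at most $8\Lambda SA\tau+H+HT\gamma^{2-\varepsilon}/(8\tau)+N_T\lesssim\Lambda\bar N\gamma$.

**Lower bound.** We adapt the averaging argument of Auer et al. (2002), with fixed-price recovery. Call every noninitial decision state *active*; if $H=1$, call the initial state active. There are $S'\ge S/2$ active states. Each is visited the same number $n$ of times in expectation, and $S'n\ge HT/2$. Set
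$$
p:=\min\Big\{\frac12,\frac{92^2\bar N^2}{HSAT}\Big\},\qquad M:=(2p)^{-1/\varepsilon}\ge1,\qquad\eta:=\sqrt{\frac A{32pn}}.
$$
From $n/A\ge HT/(2SA)$, $\bar N\ge SA$ and $HT\ge SA$, we get $pn/A\ge1/4$. Hence $\eta\le1/2$.

Each active state has an independent, uniformly random good action. That action has loss $M\cdot\mathrm{Bernoulli}(p(1-\eta))$, and the others have loss $M\cdot\mathrm{Bernoulli}(p)$. Inactive states have zero loss. All entries are independent and satisfy the moment bound.

Fix an active state $s$ and the good actions elsewhere. Let $\mathbb E_a$ refer to good action $a$ at $s$, and let $\mathbb E_0$ refer to no good action there. Put $F_a=T^{-1}\sum_t\pi_t(a\mid s)$. A visit to $(s,a)$ contributes at most $4p\eta^2$ to the KL divergence, even if its loss is revealed in full. By Pinsker's and Jensen's inequalities,
$$
\frac1A\sum_a\mathbb E_a[F_a]\le\frac1A\sum_a\Big(\mathbb E_0[F_a]+\sqrt{2p\eta^2n\,\mathbb E_0[F_a]}\Big)\le\frac1A+\frac14\le\frac34.
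$$
Each timeout saves at most $M-1$. Averaged over the good actions, the regret is therefore at least
$$
\tfrac14S'nMp\eta-(M-1)N\ge\frac M{46}\sqrt{p\,HSAT}-(M-1)N.
$$

If $p<1/2$, then $N\le\bar N$, and the right side is at least $M\bar N\gtrsim\mathsf R(N)$.

If $p=1/2$, then $M=1$ and the right side is at least $\sqrt{HSAT}/66$. In this case $\bar N\ge\sqrt{HSAT}/131$, so $\mathsf R(N)\le131\sqrt{HSAT}$. ∎

### D.2 Comparators with Deadlines

*Proof of Theorem 4.7.* We first shorten the comparator's deadlines, using a variant of the ski-rental distribution of Karlin et al. (1994). Let $L=\log T$ and $\vartheta=(L-E)_+$, where $E$ is exponential with rate one. Then $\mathbb P(\vartheta<z)=e^{z-L}$ for $0<z\le L$.

Fix $y$ and $\theta$, and put $z=\min\{y,\theta\}$. Replacing $\theta$ by $\min\{\theta,\vartheta\}$ changes the cost only if $\vartheta<z$. The new cost is then $\vartheta+1$, and the old cost is at least $z$. Thus
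$$
\mathbb E\big[c(y,\min\{\theta,\vartheta\})\big]-c(y,\theta)\le\mathbb P(\vartheta<z)-\int_0^z\mathbb P(\vartheta<r)\,dr\le\frac1T.\tag{20}
$$
Let $\Theta$ be the multiples of $1/T$ in $[0,L+1]$. By (17) and (20), randomized deadlines in $\Theta$ match the comparator up to $2/T$ per step, or $2H$ in total. Their costs lie in $[0,L+2]$.

Now run entropic FTRL over the occupancy measures of the MDP with actions $(a,\theta)$, $\theta\in\Theta$. For nonnegative estimates and any occupancy $x$, its standard bound (Zimin & Neu, 2013) is
$$
\sum_t\langle x_t-x,g_t\rangle\le\frac{H\log(SA|\Theta|)}\eta+\eta\sum_t\langle x_t,g_t^2\rangle.
$$
A visit to $i$ with deadline at least $\theta$ reveals $c(Y_t(i),\theta)$. This event has probability $X_t(i,\theta):=\sum_{\theta'\ge\theta}x_t(i,\theta')$. Let $g_t(i,\theta)$ equal $c(Y_t(i),\theta)/(X_t(i,\theta)+1/T)$ on this event, and zero otherwise. Its conditional mean is at most the mean cost.

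Comparison with an integral gives
$$
\sum_{\theta\in\Theta}\frac{x_t(i,\theta)}{X_t(i,\theta)+1/T}\le\log(1+T).
$$
Hence $\mathbb E_t\langle x_t,g_t^2\rangle\le SA(L+2)^2\log(1+T)$. The same inequality shows that $\mathbb E_t[\mathrm{Cost}_t-\langle x_t,g_t\rangle]\le SA(L+2)\log(1+T)/T$. Optimizing $\eta$ proves the theorem. ∎

Taking $\theta=\infty$ in (20) also reduces the adversarial problem to one with losses of size $\mathcal O(\log T)$. Bounded-loss algorithms, such as those of Dann et al. (2023) and Li & Tsuchiya (2026), can be run on it. That reduction may time out almost linearly often, and it discards the part of each gap that lies in the tail. It therefore gives neither (10) nor Theorem 4.6.

## E Auxiliary Lemmas

### E.1 Log-barrier FTRL

Let $f(z)=z-1-\log z$, and define
$$
\mathrm{Stab}_t:=\sup_{x'}\Big\{\langle x_t-x',g_t\rangle-\sum_{j\in\mathcal J}\beta_t(j)f\big(x'(j)/x_t(j)\big)\Big\},
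$$
where $x'$ ranges over the points of $\Omega$ that are positive on $\mathcal J$.

**Lemma E.1.** *Run (6) for one epoch with positive nondecreasing $\beta_t$ and nonnegative $g_t$. There is a point $x^0\in\Omega$, depending only on $\Omega$, such that every $x\in\Omega$ satisfies*
$$
\sum_t\big(\langle x_t-x,g_t\rangle-\mathrm{Stab}_t\big)\le\Lambda\sum_j\beta_T(j)+\frac1T\sum_t\langle x^0,g_t\rangle,
$$
*where $t$ ranges over the epoch.*

*Moreover, suppose that $\langle x_t-x',g_t\rangle=\sum_j\xi_j(1-x'(j)/x_t(j))$ on $\Omega$ and that $r_j:=\xi_j/\beta_t(j)>-1$. Then*
$$
\mathrm{Stab}_t\le\sum_j\beta_t(j)\big(r_j-\log(1+r_j)\big).
$$

*Proof.* For each $j\in\mathcal J$, choose a point of $\Omega$ that maximizes coordinate $j$. Let $x^0$ be their average, and put $\tilde x=(1-1/T)x+x^0/T$.Up to a constant, the objective in (6) is
$$
\Phi_t(x'):=\sum_{k=t_0}^{t-1}\langle x',g_k\rangle+\sum_j\beta_t(j)\log\frac{\tilde x(j)}{x'(j)}.
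$$
Each logarithm is at least $-\Lambda$ on $\Omega$ and vanishes at $\tilde x$. The optimality of $x_t$ gives
$$
\Phi_t(x')+\langle x',g_t\rangle\ge\Phi_t(x_t)+\langle x_t,g_t\rangle-\mathrm{Stab}_t.
$$
Use $x'=\tilde x$ in the last episode of the epoch and $x'=x_{t+1}$ in the others. In the latter case, the left side is at most $\Phi_{t+1}(x_{t+1})+\Lambda\sum_j(\beta_{t+1}(j)-\beta_t(j))$. Telescoping and using $\Phi_{t_0}(x_{t_0})\ge-\Lambda\sum_j\beta_{t_0}(j)$ proves the first claim.

The second follows by maximizing each coordinate separately, since $\sup_{z>0}\{r(1-z)-f(z)\}=r-\log(1+r)$. ∎

### E.2 Transition Concentration and Occupancy Comparison

**Lemma E.2.** *The following statements hold.*

*(a) There are at most $\Gamma/\Lambda$ epochs, and all are good with probability at least $1-1/T$.*

*(b) Let $\chi_t=1$, and let $E$ be a set of trajectory prefixes ending in a common layer. Their probabilities $\mathbb P(E)$ and $\underline{\mathbb P}(E)$ under $(P,\pi_t)$ and $(\underline P,\pi_t)$ satisfy*
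$$
0\le\sqrt{\mathbb P(E)}-\sqrt{\underline{\mathbb P}(E)}\le\sqrt{\zeta_t}.
$$
*In particular, $x_t\le\mu_t\le u_t$.*

*(c) $\mathbb E\sum_t\chi_t\zeta_t\lesssim\mathbb 1^U\{HS^2A\Lambda^2\}$.*

*Proof.* All claims are immediate for known transitions, so suppose $P$ is unknown.

(a) Each pair ends at most $\log_2(2T)$ epochs. For the average $\hat p$ of $n$ Bernoulli$(p)$ samples, Chernoff's bound and $\mathrm{kl}(\hat p,p)\ge(\sqrt{\hat p}-\sqrt p)^2$ give
$$
\mathbb P\big(|\sqrt{\hat p}-\sqrt p|>\sqrt{2\Lambda/n}\big)\le2e^{-2\Lambda}.
$$
A union bound over $S^2A$ transitions and $T$ sample sizes gives failure probability at most $2/(AT)\le1/T$. Outside this event, (3) makes every epoch good.

(b) The lower bound follows from $\underline P\le P$. Along a trajectory drawn from $(P,\pi_t)$, let $r_h\in[0,1]$ be $\sqrt{\underline P/P}$ evaluated at its $h$-th transition. Summing over all prefixes $\omega$ of the given length,
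$$
\begin{aligned}
\sum_\omega\Big(\sqrt{\mathbb P(\omega)}-\sqrt{\underline{\mathbb P}(\omega)}\Big)^2
&=\mathbb E_t\Big[\Big(\sum_h(1-r_h)\prod_{k<h}r_k\Big)^2\Big]\\
&\le H\sum_h\mathbb E_t\Big[(1-r_h)^2\prod_{k<h}r_k^2\Big]\\
&\le H\sum_ix_t(i)\sum_{s'}\Big(\sqrt{P(s'\mid i)}-\sqrt{\underline P(s'\mid i)}\Big)^2\le\zeta_t.
\end{aligned}
$$
Here $s'$ ranges over nonterminal states. The third line holds because the weight $\prod_{k<h}r_k^2$ changes the law of the prefix from $P$ to $\underline P$. The triangle inequality in $\ell_2(E)$ finishes (b).

(c) Let $\nu_t(i)$ count all visits to $i$ before episode $t$. The epoch rule gives $\max\{1,\nu_t(i)\}\le2\max\{1,\nu(i)\}$. Also,
$$
\mathbb E\sum_t\frac{\mu_t(i)}{\max\{1,\nu_t(i)\}}=\mathbb E\sum_t\frac{I_t(i)}{\max\{1,\nu_t(i)\}}\le2+\log T.
$$
Since $\chi_tx_t\le\mu_t$, definition (3) yields $\mathbb E\sum_t\chi_t\zeta_t\le16HS^2A\Lambda(2+\log T)$. ∎
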